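# The Sparse Matrix-Based Random Projection: When Sparser Matrices Classify Better

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare $m\times n$ random projection matrices by the classification error they produce, for all labelings of the data at once.

First, consider i.i.d. symmetric ternary data and $\{0,\pm1\}$ matrices whose rows have disjoint supports of size $k$. For every labeling, the large-sample nearest neighbor error is nondecreasing in $k$, up to $5k/\sqrt{n-mk}$, provided that the probability of a zero entry is $0$ or lies in $[(3-\sqrt2)/7,(3+\sqrt2)/7]$. This range is sharp, and the ordering survives Gaussian noise of any variance.

Second, for weakly dependent ternary data in the same range, independent rows, fixed $k$ and $1\ll m\ll n$, the same ordering holds asymptotically for the Bayes error. With Gaussian noise and $m\ll\sqrt n$, each of these sparse matrices is asymptotically at least as good as a Gaussian matrix.

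Third, for standard Gaussian data we treat all real matrices of a given rank $m\le(1-\delta)n$, with randomly permuted and signed columns. Up to a vanishing error, and for every labeling, one nonzero entry per row gives the smallest large-sample nearest neighbor error, and the Gaussian matrix gives the largest.

## 1 Introduction

Random projection is usually justified by distance preservation (Johnson & Lindenstrauss, 1984). From that viewpoint the Gaussian matrix is the benchmark, and a sparse $\{0,\pm1\}$ matrix is a cheaper substitute whose guarantees eventually weaken as it becomes sparser (Achlioptas, 2003; Li et al., 2006; Garivier & Pilliat, 2024). In classification experiments, however, the sparsest matrices often match or beat the benchmark (Lu et al., 2013).

Our starting point is *The Sparse Matrix-Based Random Projection: A Mean Absolute Deviation Analysis for Sparse Ternary Data*, cited below as [S]. It shows that the mean absolute deviation (MAD) of projected ternary data is largest with one nonzero entry per row when the probability $p$ of a zero entry is at most $0.188$. It then uses MAD as a proxy for accuracy. MAD does not involve the labels, so the motivating question remains open: **does a sparser matrix classify better?**

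One might expect the answer to depend on the labels. We identify three settings in which it does not.

- For i.i.d. symmetric data and rows with disjoint supports, one correlation inequality decides whether the large-sample nearest neighbor error increases with the row weight for every labeling (Theorem 1). We solve this inequality for ternary data (Property 1).
- For weakly dependent ternary data and $m\ll n$, the ordering holds for the Bayes error and the matrices of [S] (Theorem 2).
- For standard Gaussian data, coordinate sampling and Gaussian projection are asymptotically the best and the worst of all symmetrized linear maps of a given rank $m\le(1-\delta)n$, again in large-sample nearest neighbor error (Theorem 3).

The closest earlier results concern particular statistics or channels. Dembo et al. (2001) determined the maximal correlation between partial sums. Courtade (2016) derived from it the monotonicity of entropy and Fisher information, first proved by Artstein et al. (2004), and Johnson (2020) studied the next singular value. Our one-row analysis builds on their arguments.

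Zamir (1998) bounded the Fisher information of linear images of independent variables. Samorodnitsky (2016) and Polyanskiy & Wu (2017) compared erasures with independent noise, which is an idealized form of the comparison between the two extremes in Theorem 3. Sao (2026) computed how much Fisher information a uniformly random subspace retains in Gaussian models. We know of no earlier result that orders sparse projections for every labeling, or that identifies the extremes among all linear maps in this sense.

## 2 Problem Formulation

A data vector $\boldsymbol x\in\mathbb R^n$ carries a label $L$ from a finite set. The classifier sees $\boldsymbol R$ and $\boldsymbol{Rx}$, where $\boldsymbol R$ is independent of $(\boldsymbol x,L)$. A *labeling* is any conditional law of $L$ given $\boldsymbol x$. It may depend on $n$.

**Notation.** We write $\|\cdot\|$ for the $L^2$ norm of a random variable or the operator norm of a matrix, and $|\cdot|$ for the Euclidean norm. The order $\preceq$ is the positive semidefinite order, and $\alpha=m/n$. All proofs are in the appendix.

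### 2.1 Sparse random matrices

**Definition 1.** We use three $m\times n$ ensembles.

- $\boldsymbol R_k$ has independent rows, each uniform among the vectors in $\{0,\pm1\}^n$ with $k$ nonzero entries. Up to an irrelevant scaling, this is the ensemble of [S].
- $\boldsymbol D_k$, for $mk\le n$, is $\boldsymbol R_k$ conditioned on its rows having disjoint supports. Thus $\boldsymbol D_1$ samples $m$ distinct coordinates.
- $\boldsymbol G$ has i.i.d. standard Gaussian entries.

We also write $\boldsymbol Q$ for a uniformly random $n\times n$ signed permutation matrix.

### 2.2 Sparse ternary data

The law $\mathcal T(\mu,p,q)$ gives probabilities $q,p,q$ to $-\mu,0,\mu$, where $p+2q=1$ and $p<1$. Its convolution with $\mathcal N(0,\sigma^2)$ is $\mathcal M(\mu,\sigma^2,p,q)$.

For a symmetric law $\nu$ on $\mathbb R$, let $y_1,y_2,\ldots$ be i.i.d. with law $\nu$, and put
$$S_k=y_1+\dots+y_k,\qquad T_kg=\mathbb E[g(y_1)\mid S_k].$$
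The relevant condition on the data is
$$\|T_2g\|\le\tfrac12\|g\|\quad\text{for every centered even }g\in L^2(\nu).\tag{C}$$
It says that the maximal correlation between $|y_1|$ and $|y_1+y_2|$ is at most $1/2$, which is its value for Gaussian variables.

### 2.3 Classification error

We study
$$\mathrm{NN}(\boldsymbol R)=1-\mathbb E\sum_c\Pr(L=c\mid\boldsymbol R,\boldsymbol{Rx})^2,\qquad
\mathrm{Bayes}(\boldsymbol R)=1-\mathbb E\max_c\Pr(L=c\mid\boldsymbol R,\boldsymbol{Rx}).\tag{1}$$
The first quantity is the limiting error of the one-nearest-neighbor rule on the projected data as the training set grows (Cover & Hart, 1967; Devroye, 1981). It is also the optimal Brier risk. The second is the smallest error of any classifier.

## 3 Theoretical Results

### 3.1 Sparse ternary data

**Theorem 1.** Let $\boldsymbol x$ have i.i.d. entries with a symmetric law $\nu$.

(P1) If (C) holds, then for all $1\le j<k$ with $mk<n$, and every labeling,
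$$\mathrm{NN}(\boldsymbol D_j)\le\mathrm{NN}(\boldsymbol D_k)+\frac{5k}{\sqrt{n-mk}}.\tag{2}$$

(P2) If (C) fails, there are two-class labelings for which $\mathrm{NN}(\boldsymbol D_1)-\mathrm{NN}(\boldsymbol D_2)$ has a positive limit whenever $n\to\infty$ and $m/n$ converges to a point of $(0,1/2)$.

**Property 1.** The law $\mathcal T(\mu,p,q)$ satisfies (C) if and only if
$$p=0\qquad\text{or}\qquad 0.2265\ldots=\frac{3-\sqrt2}{7}\le p\le\frac{3+\sqrt2}{7}=0.6306\ldots\tag{3}$$
Centered Gaussian laws satisfy (C), and (C) is preserved by convolution. Hence (3) implies (C) for $\mathcal M(\mu,\sigma^2,p,q)$ at every noise level.

**Regarding P1:** The bound does not depend on the number of classes or on the decision boundary. The range (3) contains binary data and uniform ternary data. It also contains $p\approx0.575$, which results from thresholding Gaussian features at their mean absolute value, the rule used in [S].

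**Regarding P2:** For ternary data the counterexample is simple: the label records whether the number of nonzero entries exceeds its mean. It applies throughout $0<p\le0.188$, where [S] proves that $k=1$ maximizes MAD.

### 3.2 Weakly dependent ternary data with Gaussian noise

We next allow correlated features. Let $\xi$ be an arbitrary latent variable, jointly distributed with $L$. Given $(\xi,L)$, let $t_1,\ldots,t_n$ be independent, with
$$\Pr(t_i=u\mid\xi,L)=\mathcal T(u)\Big(1+\frac{\gamma_i^\xi(u)}{\sqrt m}\Big),\qquad|\gamma_i^\xi|\le B.\tag{4}$$
Set $\boldsymbol x=\boldsymbol t+\sigma\boldsymbol w$, where $\boldsymbol w$ is independent standard Gaussian noise and $\sigma\ge0$. The scale $m^{-1/2}$ is the one at which $m$ features give a nontrivial error. Each class may be any mixture of the laws (4).

**Theorem 2.** Fix $k,\mu,p,\sigma,B$ and the number of classes. Assume either (3), or that the expected number of nonzero entries of $\boldsymbol t$ given $\xi$ always equals $2qn$. If $m\to\infty$ and $m/n\to0$, then
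$$\mathrm{Bayes}(\boldsymbol R_k)\le\mathrm{Bayes}(\boldsymbol R_{k+1})+o(1).\tag{5}$$
If also $\sigma>0$ and $m^2/n\to0$, then
$$\mathrm{Bayes}(\boldsymbol R_k)\le\mathrm{Bayes}(\boldsymbol G)+o(1).\tag{6}$$
Both error terms are uniform over the law of $(\xi,L)$ and the functions $\gamma_i^\xi$.

The second alternative in the hypothesis allows every $p$. In this model, variation in the overall number of nonzero entries is therefore the only obstacle to the ordering.

### 3.3 Full-precision Gaussian data

For Gaussian features the comparison extends to all real matrices.

**Theorem 3.** Let $\boldsymbol x\sim\mathcal N(0,\boldsymbol I_n)$ and $0<\delta<1$. Let $\boldsymbol A$ be any real matrix with $n$ columns and rank $1\le m\le(1-\delta)n$. For every labeling,
$$\mathrm{NN}(\boldsymbol D_1)-\frac{C}{\delta^2}\sqrt{\frac{\log n}{n}}\ \le\ \mathrm{NN}(\boldsymbol{AQ})\ \le\ \mathrm{NN}(\boldsymbol G)+\varepsilon_n(\delta).\tag{7}$$
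Here $C$ is an absolute constant, and $\varepsilon_n(\delta)$ depends only on $n$ and $\delta$ and tends to zero as $n\to\infty$.

Conditionally on the rank, (7) applies to every ensemble invariant under signed column permutations. This includes $\boldsymbol R_k$ for all $k$, with overlapping rows. At equal rank, each such ensemble is asymptotically at least as good as Gaussian projection on every problem.

Averaging over $\boldsymbol Q$ also gives a minimax statement. Over any family of labelings closed under signed permutations, $\boldsymbol D_1$ is asymptotically minimax among all data-independent matrices with $m$ rows, invariant or not.

The first inequality in (7) characterizes the Gaussian law, so Theorem 1 needs some restriction on the matrices.

**Property 2.** Let $\boldsymbol x$ have i.i.d. entries with a symmetric, nondegenerate, non-Gaussian law of finite variance. There is $c>0$ such that, whenever $2m\le n$, some matrix $\boldsymbol A$ of rank $m$ and some labeling satisfy $\mathrm{NN}(\boldsymbol{AQ})\le\mathrm{NN}(\boldsymbol D_1)-cm/n$.

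## 4 Examples

We take $\mu=1$ and $\sigma=0$.

**MAD can reverse the true order.** For $p=1/2$, each entry is $(\epsilon+\epsilon')/2$ with independent signs. The function $g(y)=2y^2-1=\epsilon\epsilon'$ has $\|T_kg\|^2=1/\binom{2k}{2}$, by exchangeability of the $2k$ signs. For the label $\mathbf 1\{x_1=0\}$ this gives
$$\mathrm{NN}(\boldsymbol D_k)=\frac12\Big(1-\frac{\alpha}{2k-1}\Big).$$
The advantage over guessing is $2k-1$ times larger with one nonzero entry per row than with $k$. Yet the normalized MAD, $\sqrt k\binom{2k}{k}4^{-k}$, increases with $k$.

**The Bayes ordering can be strict.** Keep $p=1/2$ and take two equally likely classes with $\gamma_i=\pm bg$ in (4). The Gaussian limit in Appendix A.4 gives
$$\mathrm{Bayes}(\boldsymbol R_k)\to\Phi\big(-b\sqrt{k/(2k-1)}\big),$$
where $b>0$ and $\Phi$ is the standard normal distribution function.

**Theorem 1 does not extend to the Bayes error.** For $p=0$ and $L=x_1$, we have $\mathrm{NN}(\boldsymbol D_k)=(1-\alpha)/2$ for all $k$. In contrast, $\mathrm{Bayes}(\boldsymbol D_k)=(1-\alpha\mathbb E|S_k|)/2$ is smaller at $k=3$ than at $k=1$.

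## 5 Conclusion

In the models above, sparser matrices are asymptotically at least as accurate on every classification problem, and strictly more accurate on some. For ternary data and disjoint rows, the range of densities in which this holds is exactly (3). For standard Gaussian data, coordinate sampling and Gaussian projection are the two extremes among all symmetrized linear maps. Our results do not cover finite training sets, or ternary data with overlapping rows at a fixed ratio $m/n$.

# A Proofs for Theorems 1–3 and Properties 1–2 in Section 3

For a square-integrable $f(\boldsymbol x)$, put
$$\mathcal E(\boldsymbol R)=\mathbb E\big[\mathbb E(f\mid\boldsymbol R,\boldsymbol{Rx})^2\big].$$
By (1), $1-\mathrm{NN}$ is the sum of these quantities over $f_c=\Pr(L=c\mid\boldsymbol x)$, and $\sum_c\|f_c\|^2\le1$. By homogeneity, (2) and (7) follow from the corresponding bounds on $\mathcal E$ for $\|f\|\le1$.

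We repeatedly use the Hoeffding decomposition. It writes a function of independent variables as an orthogonal sum of components indexed by sets of variables. Conditioning on a set $U$ of variables keeps exactly the components indexed by subsets of $U$.

## A.1 Two lemmas on a single row

For a function $h(S_l)$, let $\rho_r$ be the squared norm of any one of its components of order $r$. The operator $T_2$ preserves evenness, and its adjoint is $h\mapsto\mathbb E[h\mid y_1]$. Thus (C) is equivalent to $\rho_1\le(2\rho_1+\rho_2)/4$, that is, to
$$\rho_2\ge2\rho_1\quad\text{for every even }h(S_2).\tag{8}$$
Conditioning on $y_1,y_2$ extends (8) to every even $h(S_l)$ with $l\ge2$.

The first assertion below follows from Dembo et al. (2001). The second adapts the argument of Johnson (2020, Section 5) to even functions.

**Lemma 1.** For centered $g$, the sequence $k\|T_kg\|^2$ is nonincreasing. If $g$ is also even and (C) holds, then $k^2\|T_kg\|^2$ is nonincreasing.

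*Proof.* Put $h=T_{k+1}g$ and $\hat h=\mathbb E[h\mid y_1,\ldots,y_k]$, which is a function of $S_k$. Then
$$\|h\|^2=\mathbb E[h\,g(y_1)]=\mathbb E[\hat h\,T_kg]\le\|\hat h\|\,\|T_kg\|.\tag{9}$$
With $w_r=\binom{k+1}{r}\rho_r$ we have
$$\|h\|^2=\sum_{r\ge1}w_r,\qquad\|\hat h\|^2=\sum_{r\ge1}\Big(1-\frac r{k+1}\Big)w_r.$$
So $\|\hat h\|^2\le\frac k{k+1}\|h\|^2$, and (9) gives the first assertion.

In the even case, (8) gives $w_2\ge kw_1$, and hence $w_1\le\|h\|^2/(k+1)$. Therefore
$$\|\hat h\|^2\le\frac{k-1}{k+1}\|h\|^2+\frac{w_1}{k+1}\le\frac{k^2}{(k+1)^2}\|h\|^2,$$
and (9) gives the second assertion. $\square$

Let $\boldsymbol r$ be a uniformly random $k$-sparse sign vector in $\mathbb R^s$, where $s\ge\max(k,2)$. Define a quadratic form on $L^2(\nu^{\otimes s})$ by
$$\Gamma_k(h)=\mathbb E_{\boldsymbol r}\operatorname{Var}\big(\mathbb E[h\mid\boldsymbol r^\top\boldsymbol x]\big).$$

**Lemma 2.** Let $h=\sum_i(o_i+e_i)(x_i)$, with $o_i$ odd and $e_i$ even and centered. Put $\bar e=s^{-1}\sum_ie_i$. Then
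$$\Gamma_k(h)=\frac ks\sum_i\|T_ko_i\|^2+\frac{k(s-k)}{s(s-1)}\sum_i\|T_k(e_i-\bar e)\|^2+k^2\|T_k\bar e\|^2.\tag{10}$$
If (C) holds or $\bar e=0$, this is nonincreasing in $k$, starting from $\Gamma_1(h)=\|h\|^2/s$.

*Proof.* The variables $r_ix_i$ on the support of $\boldsymbol r$ are i.i.d. with law $\nu$. Hence
$$\mathbb E[h\mid\boldsymbol r^\top\boldsymbol x]=\sum_{i:\,r_i\ne0}(r_iT_ko_i+T_ke_i)(\boldsymbol r^\top\boldsymbol x).$$
Take the squared norm. Averaging over the signs removes all cross terms involving an $o_i$. One index lies in the support with probability $k/s$, and two distinct indices do so with probability $k(k-1)/(s(s-1))$. This gives (10). Lemma 1 applies to each term. $\square$

## A.2 Proof of Theorem 1

**Proof of P1:** Write a general $h\in L^2(\nu^{\otimes s})$ as $\mathbb Eh+h'+h''$, where $h'$ is additive and $h''$ contains the components of order at least two. A fixed set of at least two indices lies in a random support of size at most $k$ with probability at most $(k/s)^2$. Therefore
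$$\Gamma_j(h''),\ \Gamma_k(h'')\le b^2,\qquad b:=k\|h''\|/s.$$
Put $a=\Gamma_j(h')^{1/2}$. Lemma 2 gives $\Gamma_k(h')\le a^2\le\|h'\|^2/s$. Since each $\Gamma_l^{1/2}$ is a seminorm, $\Gamma_k(h)\le(a+b)^2$ and $\Gamma_j(h)\ge a^2-2ab$. Using $2\|h'\|\|h''\|\le\|h\|^2$, we obtain
$$\Gamma_k(h)-\Gamma_j(h)\le\Big(\frac{2k}{s^{3/2}}+\frac{k^2}{s^2}\Big)\|h\|^2.\tag{11}$$

Now pass from $\boldsymbol D_k$ to $\boldsymbol D_j$ by changing the weight of one row at a time, always keeping the supports uniformly random and disjoint. At step $l$, condition on the other rows, whose law is the same before and after the change. Let $\mathcal F$ be generated by their outputs, and let $U$ be the set of coordinates they do not use. With $N=n-mk$, we have $|U|\ge N+l$.

The remaining row is uniform on $U$, and $\boldsymbol x_U$ is independent of $\mathcal F$. Apply (11), conditionally on $\mathcal F$, to $h=\mathbb E[f\mid\mathcal F,\boldsymbol x_U]$. Summing over the steps gives
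$$\mathcal E(\boldsymbol D_k)-\mathcal E(\boldsymbol D_j)\le\sum_{l\ge1}\Big(\frac{2k}{(N+l)^{3/2}}+\frac{k^2}{(N+l)^2}\Big)\le\frac{4k}{\sqrt N}+\frac{k^2}{N}.$$
This proves (2) when $k\le\sqrt N$. Otherwise (2) is trivial.

**Proof of P2:** Choose a centered even $g$ with $\|g\|=1$ and $4\|T_2g\|^2>1$. Put $W(\boldsymbol x)=n^{-1/2}\sum_ig(x_i)$ and $L=\mathbf 1\{W>0\}$. Let $\boldsymbol x'$ be a conditionally independent copy of $\boldsymbol x$ given $(\boldsymbol D_k,\boldsymbol D_k\boldsymbol x)$. By (1), $\mathrm{NN}(\boldsymbol D_k)=\Pr(L(\boldsymbol x)\ne L(\boldsymbol x'))$.

The pair $(W(\boldsymbol x),W(\boldsymbol x'))$ is a sum of $m$ i.i.d. row contributions and $n-mk$ i.i.d. contributions from unused coordinates. Its variances are one and its covariance is $\alpha k^2\|T_kg\|^2$. By the central limit theorem,
$$\mathrm{NN}(\boldsymbol D_k)=\frac1\pi\arccos\big(\alpha k^2\|T_kg\|^2\big)+o(1).$$
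The limit is strictly smaller for $k=2$ than for $k=1$. $\square$

## A.3 Proof of Property 1

**Ternary laws.** For $p=0$ there is no nonzero centered even function. For $p>0$, such functions are multiples of $g=\mathbf 1\{y\ne0\}-2q$, and $\|g\|^2=2pq$.

Let $N$ count the nonzero entries among $y_1,y_2$. It is determined by $S_2$ unless $S_2=0$. On that event, $N=0$ and $N=2$ have probabilities $p^2$ and $2q^2$. Hence
$$4\|T_2g\|^2=\operatorname{Var}\mathbb E[N\mid S_2]=4pq-\frac{8p^2q^2}{p^2+2q^2}.$$
This is at most $2pq$ exactly when $p^2+2q^2\le4pq$. That inequality is $7p^2-6p+1\le0$, which gives (3).

**Gaussian laws.** Normalize the variance to one. The operator $T_2$ maps the orthonormal Hermite polynomials $H_d$ to orthogonal functions of norm $2^{-d/2}$. Centered even functions involve only $d\ge2$, so (C) holds.

**Convolution.** Let $y_i=u_i+v_i$, where the laws of $u_i$ and $v_i$ satisfy (C). Decompose an even $h(S_2)$ in the four independent variables $u_1,u_2,v_1,v_2$. Let $\rho_{ab}$ be the squared norm of a component involving $a$ of the $u$'s and $b$ of the $v$'s. Then
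$$\rho_1=\rho_{10}+\rho_{01}+\rho_{11},\qquad\rho_2\ge\rho_{20}+\rho_{02}+2\rho_{11}.$$
Applying (8) to $\mathbb E[h\mid u_1,u_2]$ and $\mathbb E[h\mid v_1,v_2]$ gives $\rho_{20}\ge2\rho_{10}$ and $\rho_{02}\ge2\rho_{01}$. Thus $\rho_2\ge2\rho_1$. $\square$

## A.4 Proof of Theorem 2

We use Le Cam's method of Gaussian limit experiments (see Van der Vaart, 2000). Let $\nu=\mathcal M(\mu,\sigma^2,p,q)$. Given $\xi$, the density of $x_i$ relative to $\nu$ is $1+g_i^\xi/\sqrt m$, where $g_i^\xi=\mathbb E_\nu[\gamma_i^\xi(t_i)\mid x_i]$ is centered and bounded by $B$. Put $h^\xi=\sum_ig_i^\xi(x_i)$.

Under the first hypothesis, $\nu$ satisfies (C). Under the second, the even part of $\sum_i\gamma_i^\xi$ vanishes, because centered even functions of a ternary variable span at most one dimension. Then $\bar e=0$ for every $h^\xi$. In either case, Lemma 2 with $s=n$ gives $\Gamma_k\ge\Gamma_{k+1}$ on the span of the $h^\xi$.

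We approximate each experiment within $o(1)$ in total variation, uniformly in $\xi$. Each approximation has likelihood ratios $\Lambda^\xi$ relative to a reference law, and an associated quadratic form $\Gamma$, with two properties under that law.

- (a) $\mathbb E(\Lambda^\xi)^2\le C$.
- (b) Choose any fixed number of latent values, possibly depending on $n$. Along subsequences on which the $\Gamma$-Gram matrix of their functions $h^\xi$ converges to $\Sigma$, their log-likelihood ratios converge in law to $\mathcal N(-\frac12\operatorname{diag}\Sigma,\Sigma)$.

**Sparse matrices.** Call a row isolated if its support meets no other support. A row fails to be isolated with probability at most $mk^2/n$. Draw the coordinates used by nonisolated rows from $\nu$ instead. The relative entropy of this change is at most $(m^2k^3/n)(B^2/m)=o(1)$, so Pinsker's inequality applies.

Relative to the law obtained with $\boldsymbol x\sim\nu^{\otimes n}$, the modified experiment has
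$$\Lambda^\xi=\prod_{l\text{ isolated}}(1+u_l^\xi),\qquad u_l^\xi=m^{-1/2}\,\mathbb E_\nu[h^\xi\mid\boldsymbol r_l,\boldsymbol r_l^\top\boldsymbol x]+O(1/m).$$
Given the matrix, the $u_l^\xi$ are independent across rows, centered and $O(m^{-1/2})$. This gives (a).

By the law of large numbers over the i.i.d. rows, their summed conditional covariances equal the $\Gamma_k$-Gram matrix up to $o_P(1)$. The central limit theorem and the expansion $\log(1+u)=u-u^2/2+O(|u|^3)$ give (b), with $\Gamma=\Gamma_k$.

**Gaussian matrices.** Put $\boldsymbol A=\boldsymbol G/\sqrt n$, with columns $\boldsymbol a_i$, and
$$v=\sigma^2+2q\mu^2,\qquad\Delta_i=\mathbb E_\nu[y\,o_i(y)],\qquad\beta=\mathbb E_\nu[y^2\bar e(y)].$$
For bounded numbers $d_i$ with mean $\bar d$, the expected squared Frobenius norm of $\boldsymbol A\operatorname{diag}(d_i)\boldsymbol A^\top-\bar d\boldsymbol I$ is $O(m^2/n)=o(1)$. We may therefore replace $\sigma\boldsymbol{Aw}$ by $\mathcal N(0,\sigma^2\boldsymbol I_m)$ noise.

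After smoothing by this noise, a $[0,1]$-valued test function has $r$-th derivative $O(|\boldsymbol a|^r)$ in direction $\boldsymbol a$, for $r\le4$. Following Lindeberg, replace each $t_i$ by a Gaussian with the same mean and variance. Its third central moment is $O(m^{-1/2})$. By Taylor's formula, the expected total variation error is of order
$$\mathbb E\sum_i\big(m^{-1/2}|\boldsymbol a_i|^3+|\boldsymbol a_i|^4\big)=O\big(m/\sqrt n+m^2/n\big)=o(1).$$

The entries $x_i$ have means $\Delta_i/\sqrt m$ and average variance $v+\beta/\sqrt m+O(1/m)$. Using the Frobenius estimate again, we arrive at the output law
$$\mathcal N\big(\boldsymbol{A\Delta}/\sqrt m,\ (v+\beta/\sqrt m)\boldsymbol I_m\big).$$
Take the reference output to be $\sqrt v\,\boldsymbol z$ with $\boldsymbol z$ standard Gaussian. Put $\boldsymbol\theta=\boldsymbol{A\Delta}/\sqrt{mv}$ and $\kappa=\beta/(v\sqrt m)$. Then
$$\log\Lambda^\xi=\boldsymbol\theta^\top\boldsymbol z-\tfrac12|\boldsymbol\theta|^2+\tfrac\kappa2(|\boldsymbol z|^2-m)-\tfrac14m\kappa^2+o_P(1),$$
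$$\mathbb E[(\Lambda^\xi)^2\mid\boldsymbol A]=(1-\kappa^2)^{-m/2}e^{|\boldsymbol\theta|^2/(1-\kappa)}.$$
Since $|\boldsymbol\theta|^2$ has the law of $\frac{|\boldsymbol\Delta|^2}{nv}\cdot\frac{\chi_m^2}{m}$, both (a) and (b) hold for large $m$, with
$$\Gamma_\infty(h)=\frac{|\boldsymbol\Delta|^2}{nv}+\frac{\beta^2}{2v^2}.$$

We claim that $\Gamma_k\ge\Gamma_\infty$ on the span of the $h^\xi$. Cauchy–Schwarz against $S_k$ gives $k\|T_ko_i\|^2\ge\Delta_i^2/v$. If $\bar e=0$, then $\beta=0$. Otherwise (C) holds, and for $l\ge k$,
$$k^2\|T_k\bar e\|^2\ge l^2\|T_l\bar e\|^2\ge\frac{l^2\beta^2}{\operatorname{Var}(S_l^2)}\xrightarrow[l\to\infty]{}\frac{\beta^2}{2v^2}.$$
The claim follows from (10).

**Comparison.** In each approximating experiment, the optimal success probability is
$$\mathbb E\max_c\,\Pr(L=c)\int\Lambda^\xi\,d\Pr(\xi\mid L=c).$$
Replace the law of $\xi$ in each class by the empirical law of $J$ independent samples. By (a), the expected change is at most $\sqrt{C/J}$. Some choice of samples therefore changes both experiments under comparison by at most $2\sqrt{C/J}$ in total.

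Take any sequence of problems. Pass to a subsequence on which the class probabilities converge and the two bounded Gram matrices converge, to $\Sigma\succeq\Sigma'$. By (a) and (b), the success probabilities converge to those of the Gaussian limits.

The limiting likelihood vector for $\Sigma$ is the coordinatewise product of that for $\Sigma'$ and an independent vector with unit means. By Jensen's inequality, its success probability is at least as large. Letting $J\to\infty$ proves (5) and (6). The sequence of problems was arbitrary, so the errors are uniform. $\square$

## A.5 Proof of Theorem 3

The Hermite expansion identifies $f$ isometrically with symmetric tensors $F_d$, $d\ge0$. For an orthogonal projection $\boldsymbol P$,
$$\|\mathbb E[f\mid\boldsymbol{Px}]\|^2=\sum_{d\ge0}\langle F_d,\boldsymbol P^{\otimes d}F_d\rangle.\tag{12}$$

### A.5.1 Coordinate sampling is best

We turn an arbitrary subspace into a coordinate subspace, one coordinate at a time. Each step takes place in a plane.

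**Lemma 3.** Let $X,Y$ be independent standard Gaussians and $0<\ell<1$. Let $h=h_0+h_1(X)+h_2(Y)+h_{12}(X,Y)$ be a Hoeffding decomposition. Put $Z_\pm=\pm\sqrt\ell X+\sqrt{1-\ell}\,Y$ and $M=\frac12\sum_\pm\|\mathbb E[h\mid Z_\pm]\|^2$. Then
$$M\le h_0^2+\ell\|h_1\|^2+(1-\ell)\|h_2\|^2+\|h_{12}\|^2.\tag{13}$$
For $\lambda\ge\max(\ell,1/2)$ we also have
$$M\le h_0^2+\|h_2\|^2+\lambda\big(\|h_1\|^2+\|h_{12}\|^2\big).\tag{14}$$

*Proof.* Write $h=\sum c_{a,b}H_a(X)H_b(Y)$ and $\pi_d(a)=\binom da\ell^a(1-\ell)^{d-a}$. The Hermite addition formula gives
$$M=\sum_d\sum_{\epsilon\in\{0,1\}}\Big(\sum_{a\equiv\epsilon\ (2)}\sqrt{\pi_d(a)}\,c_{a,d-a}\Big)^2.$$
Both claimed bounds have the form $\sum\omega_{a,b}c_{a,b}^2$ with $\omega_{0,0}=1$. By Cauchy–Schwarz, it suffices to show that
$$\sum_{a\equiv\epsilon\ (2)}\frac{\pi_d(a)}{\omega_{a,d-a}}\le1\qquad(d\ge1,\ \epsilon\in\{0,1\}).\tag{15}$$
View $a$ as the number of heads in $d$ tosses of a coin with bias $\ell$.

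In (13), the weight is $\ell$ for all heads, $1-\ell$ for all tails, and $1$ otherwise. Each toss sequence thus contributes at most the probability of its first $d-1$ tosses. These tosses and the parity determine the sequence, so (15) holds.

In (14), the weight is $1$ for $a=0$ and $\lambda$ otherwise. For every $d$ we have $\Pr(a\text{ odd})=(1-(1-2\ell)^d)/2\le\lambda$. Conditioning on the position of the first head then gives $\Pr(a>0\text{ even})\le\lambda\Pr(a>0)$. These two bounds prove (15). $\square$

**Setup.** For a subspace $V\subset\mathbb R^s$ and $0\le j\le n-s$, let $\mathcal E(V,j)$ be the value of $\mathcal E$ for the projection onto $\boldsymbol Q(V\oplus\mathbb R^j\oplus0)$. It lies in $[0,1]$ and increases with $V$ and $j$. Put $\psi(j)=\mathcal E(\{0\},j)$, so that $\psi(m)=\mathcal E(\boldsymbol D_1)$.

For $d\ge1$ we have $\boldsymbol P^{\otimes d}\preceq\boldsymbol P\otimes\boldsymbol I$. The average of $\boldsymbol P_V$ over signed permutations of $\mathbb R^s$ is $(\dim V/s)\boldsymbol I$. Applying (12) conditionally on the $j$ observed coordinates gives the first of the following bounds, and the second is a special case:
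$$\mathcal E(V,j)\le\psi(j)+\frac{\dim V}{s},\qquad\psi(j)\le\psi(m)+\frac{(j-m)_+}{n-m}.\tag{16}$$

**One step.** Choose a coordinate vector $\boldsymbol e\in\mathbb R^s$, with leverage $\ell=|\boldsymbol P_V\boldsymbol e|^2$. Let $V^-=V\cap\boldsymbol e^\perp$, and let $V^+$ be the projection of $V$ onto $\boldsymbol e^\perp$. Regard both as subspaces of $\mathbb R^{s-1}$. These are the subspaces that arise in conditioning a determinantal measure (Lyons, 2003).

If $0<\ell<1$, there is a unit vector $\boldsymbol u$, orthogonal to $\boldsymbol e$ and $V^-$, with
$$V^+=V^-\oplus\mathbb R\boldsymbol u,\qquad V=V^-\oplus\mathbb R\big(\sqrt\ell\,\boldsymbol e+\sqrt{1-\ell}\,\boldsymbol u\big).$$
Condition on the observations from $V^-\oplus\mathbb R^j$. Let $h$ be the conditional expectation of $f$ given also $X=(\boldsymbol{Qe})^\top\boldsymbol x$ and $Y=(\boldsymbol{Qu})^\top\boldsymbol x$. The random sign of $\boldsymbol e$ provides the average over $Z_\pm$ in Lemma 3. With $b_j=\mathcal E(V^+,j)-\mathcal E(V^-,j)\in[0,1]$, the lemma gives
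$$\mathcal E(V,j)\le\ell\,\mathcal E(V^-,j+1)+(1-\ell)\,\mathcal E(V^+,j)+b_{j+1}-b_j,\tag{17}$$
$$\mathcal E(V,j)\le\lambda\,\mathcal E(V^+,j+1)+(1-\lambda)\,\mathcal E(V^+,j).\tag{18}$$
If $\ell\in\{0,1\}$, then $V^+=V^-$ and both inequalities are immediate.

Set
$$\eta=\sqrt{\frac{\log n}{n}},\qquad J=\big\lceil2\sqrt{n\log n}\,\big\rceil,\qquad\tau=\lceil4J/\delta\rceil.$$
We may assume $\tau\le\delta n/2$, since otherwise the claim is trivial for large $C$.

**Stage 1: creating unobserved coordinates.** Start from the row space of $\boldsymbol A$ and $j=0$. Apply (18) $\tau$ times with $\lambda=1-\delta/2$, each time at a coordinate of least leverage. This is allowed because that leverage is at most $m/(n-\tau)\le\lambda$.

The resulting subspace $V_1\subset\mathbb R^{n-\tau}$ is deterministic and has dimension at most $m$. The number of processed coordinates left unobserved is binomial with mean at least $2J$. By Chebyshev's inequality and monotonicity in $j$,
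$$\mathcal E(\boldsymbol{AQ})\le\mathcal E(V_1,\tau-J)+2/J.\tag{19}$$

**Stage 2: absorbing the error in (17).** We use the $J$ unobserved coordinates to randomize $j$. Let $Z\in\{0,\ldots,J\}$ have probabilities proportional to $(1-\eta)^z$. Put $\bar{\mathcal E}(V,j)=\mathbb E\,\mathcal E(V,j+Z)\ge\mathcal E(V,j)$. Since $\Pr(Z=J)\le e^{-\eta J}\le n^{-2}$, shifting the summation index gives
$$\mathbb E\,b_{j+Z}\ge(1-\eta)\,\mathbb E\,b_{j+1+Z}-n^{-2}.$$
Averaging (17) over $Z$ therefore yields
$$\bar{\mathcal E}(V,j)\le(\ell-\eta)\,\bar{\mathcal E}(V^-,j+1)+(1-\ell)\,\bar{\mathcal E}(V^+,j)+\eta\,\bar{\mathcal E}(V^+,j+1)+n^{-2}.\tag{20}$$

As long as $s\ge1$ and $\dim V\ge\eta s$, some coordinate has $\ell\ge\eta$. The three coefficients in (20) are then transition probabilities. Run this Markov chain from $(V_1,\tau-J)$ until the condition fails. It takes at most $n$ steps and preserves $j+J\le n-s$.

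The sum $\dim V+j$ can increase only in the third transition, and then by at most one. So at the end $j+Z\le m+\tau+U$, where $U\ge0$ and $\mathbb EU\le\eta n$. Apply (16) to the terminal state and combine with (19):
$$\mathcal E(\boldsymbol{AQ})\le\psi(m)+\frac{\tau+\eta n}{\delta n}+\eta+\frac1n+\frac2J.$$
This proves the first inequality in (7).

### A.5.2 Gaussian projection is worst

Let $\boldsymbol P$ project onto the row space of $\boldsymbol A$, and put $\boldsymbol K_d=\mathbb E(\boldsymbol{QPQ}^\top)^{\otimes d}$. Let $\boldsymbol M_r$ be the expectation of the $r$-th entrywise power of $\boldsymbol{QPQ}^\top$. Its diagonal entries equal $a_r=n^{-1}\sum_iP_{ii}^r$. Its off-diagonal entries equal $c_r$, where $c_r=0$ for odd $r$ and
$$c_r=\frac1{n(n-1)}\sum_{i\ne j}P_{ij}^r\le\frac1{n-1}\quad\text{for even }r.$$

A multi-index $\boldsymbol i\in[n]^d$ partitions $[d]$ into blocks $I$ on which it takes distinct constant values $i_I$. Define $\widetilde{\boldsymbol K}_d(\boldsymbol M)$ to have $(\boldsymbol i,\boldsymbol j)$ entry $\prod_IM_{|I|}(i_I,j_I)$ when $\boldsymbol i$ and $\boldsymbol j$ induce the same partition, and zero otherwise.

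**Lemma 4.** Uniformly in $\boldsymbol P$, we have $\|\boldsymbol K_d-\widetilde{\boldsymbol K}_d(\boldsymbol M)\|=O_d(n^{-1/2})$.

*Proof.* We use the following case of Mingo & Speicher (2012, Theorem 6). If a multigraph, possibly with loops, has $c$ components and no cutting edge, and $\|\boldsymbol P\|\le1$, then the sum over all vertex labelings $\phi$ in $[n]$ of $\prod_{\text{edges }uv}P_{\phi(u)\phi(v)}$ has modulus at most $n^c$.

Graphs with even degrees have no cutting edge, and identifying vertices preserves even degrees. By Möbius inversion, the sum over injective labelings of such a graph is $O_d(n^c)$.

Fix an equality pattern of the $2d$ indices $(\boldsymbol i,\boldsymbol j)$. Form the graph on their $v$ distinct values with edges $\{i_l,j_l\}$. Let it have $c$ components, and let $v_0$ of its vertices occur in only one of $\boldsymbol i,\boldsymbol j$. By the Schur test, the $0/1$ matrix of the pattern has norm at most $n^{v_0/2}$.

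The entry of $\boldsymbol K_d$ vanishes unless all degrees are even. In that case it is the injective sum divided by $n(n-1)\cdots(n-v+1)$, so it is $O_d(n^{c-v})$. The entry of $\widetilde{\boldsymbol K}_d$ obeys the same bound, since a nonzero entry has at least $v-c$ off-diagonal factors. The pattern thus contributes $O_d(n^{c-v+v_0/2})$ in norm to either matrix.

Each component adds at most $-1/2$ to this exponent, with two exceptions that add zero:

- a single vertex with loops;
- two vertices, one occurring only in $\boldsymbol i$ and the other only in $\boldsymbol j$, joined by parallel edges.

Suppose all components are exceptional. If some degree is odd, both entries vanish. Otherwise the injective sum is the product of the injective sums of the components, up to $O_d(n^{c-1})$, because a collision between components reduces their number. After normalization, this product is the entry of $\widetilde{\boldsymbol K}_d$ up to a factor $1+O_d(1/n)$. Such patterns contribute $O_d(1/n)$ to the difference. The number of patterns depends only on $d$. $\square$

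Put $\boldsymbol M_r^\circ=\alpha^r\boldsymbol I$ for $r\ne2$, and
$$\boldsymbol M_2^\circ=\alpha^2\boldsymbol I+(\alpha-\alpha^2)\mathbf 1\mathbf 1^\top/n.$$
The eigenvalues of $\boldsymbol M_r$ are $a_r-c_r$ on $\mathbf 1^\perp$ and $a_r+(n-1)c_r$ on $\mathbf 1$. Jensen's inequality gives $a_r\ge\alpha^r$, and $a_2+(n-1)c_2=\alpha$. Hence
$$\boldsymbol M_r+\tfrac1{n-1}\boldsymbol I\succeq\boldsymbol M_r^\circ.\tag{21}$$

The row space of $\boldsymbol G$ is uniformly distributed. For its projection, $\mathbb E|P_{11}-\alpha|=O(n^{-1/2})$ and $\mathbb EP_{12}^4=O(n^{-2})$. Indeed, $P_{11}$ has a beta law, and the rest of the first row is spherically symmetric with norm at most $1/2$. Thus $\mathbb E\|\boldsymbol M_r-\boldsymbol M_r^\circ\|=O_r(n^{-1/2})$ for this projection.

The matrix $\widetilde{\boldsymbol K}_d$ is a direct sum of principal submatrices of tensor products. It is therefore monotone and Lipschitz on bounded families of positive semidefinite matrices. Let $\boldsymbol K_d^G=\mathbb E\boldsymbol P^{\otimes d}$ for the uniformly distributed projection. Lemma 4 and (21) give
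$$\|\boldsymbol K_d^G-\widetilde{\boldsymbol K}_d(\boldsymbol M^\circ)\|=O_d(n^{-1/2}),\qquad\boldsymbol K_d\succeq\boldsymbol K_d^G-O_d(n^{-1/2})\boldsymbol I.$$

It remains to control high degrees. Since $\|\boldsymbol M_r^\circ\|\le\alpha^{r/2}$, for $d\ge D$ we have
$$\|\boldsymbol K_d^G\|\le\|\boldsymbol K_D^G\|\le\alpha^{D/2}+O_D(n^{-1/2}),$$
while $\boldsymbol K_d\succeq0$. By (12),
$$\mathcal E(\boldsymbol{AQ})\ge\mathcal E(\boldsymbol G)-(1-\delta)^{D/2}-O_D(n^{-1/2}).$$
Letting $D$ grow slowly with $n$ proves the second inequality in (7). $\square$

## A.6 Proof of Property 2

Let the rows of $\boldsymbol A$ have disjoint supports, each with nonzero entries $(1,2)$. Put $S=y_1+2y_2$. For an odd function $g$ and $f=g(x_1)$,
$$\mathcal E(\boldsymbol{AQ})-\mathcal E(\boldsymbol D_1)=\frac mn\Big(\|\mathbb E[g(y_1)\mid S]\|^2+\|\mathbb E[g(y_2)\mid S]\|^2-\|g\|^2\Big).$$
For $g(y)=y$, the bracket equals $\frac15\|\mathbb E[2y_1-y_2\mid S]\|^2$.

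This is positive by a classical argument (Kagan et al., 1973). If it vanished, the logarithmic derivative $\chi$ of the characteristic function would satisfy $\chi(2t)=2\chi(t)$ near zero. Since $\chi$ is differentiable at zero, it would be linear there, and the law would be Gaussian.

By continuity, the bracket stays positive for a bounded odd truncation $g$ of $y$. Rescale it so that $|g|\le1$, and take two classes with $\Pr(L=1\mid\boldsymbol x)=(1+g(x_1))/2$. $\square$
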